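\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem*{namedtheorem}{\theoremname}
\newcommand{\theoremname}{}
\newenvironment{named}[1]{\renewcommand{\theoremname}{#1}\begin{namedtheorem}}{\end{namedtheorem}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\Pr}{\mathop{\bf Pr\/}}
\newcommand{\Ex}{\mathop{\bf E\/}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\zo}{\{0,1\}}
\newcommand{\calS}{\mathcal S}
\newcommand{\calE}{\mathcal E}
\newcommand{\calU}{\mathcal U}
\newcommand{\PO}{\mathbf{PO}}
\newcommand{\OK}{\mathbf{OK}}
\newcommand{\bx}{\mathrm{box}}

\begin{document}

\title{Peeling Pareto Optima in Smoothed Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
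\maketitle

\begin{abstract}
A problem with $n$ binary variables, $d$ randomly perturbed linear objectives and one arbitrary objective has $O(n^{2d})$ Pareto optima in expectation, provided its set of solutions is fixed before the perturbation. We ask what happens if an adversary may inspect the perturbation and then delete $m$ solutions. Write $N=(\phi n^2)^d$, where $\phi$ bounds the densities of the coefficients. We show that the answer is
\[
N+N^{1/(d+1)}m^{d/(d+1)},
\]
with upper and lower bounds that match up to a factor $(\phi nm)^{o(1)}$. Earlier results give $O(mN)$ at best. It follows that the $k$'th Pareto layer, the set left on top after the Pareto optima have been peeled off $k-1$ times, has expected size at most about $k^dN$. The resulting bound on the first $k$ layers is also tight.

The proof has two parts. A probabilistic argument shows that, along each axis, the solutions do not pile up too quickly as we descend. A deterministic argument then converts this into a bound that holds for all deleted sets at once.
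\end{abstract}

\section{Introduction}

We use smoothed analysis to study the solutions that lie just beneath the Pareto optima of a multiobjective binary optimization problem.

\subsection{Pareto optima and the solutions beneath them}

A solution is \emph{Pareto optimal} if no other solution is as good in every objective. Computing the Pareto optima is often only a first step. A traveler who is shown the Pareto optimal itineraries may reject some of them, for reasons the model does not capture, and ask for the Pareto optima among the rest. Repeating this may expose solutions that were originally far from optimal.

An important special case is to reject all the Pareto optima in every round. This partitions the solutions into \emph{Pareto layers}, also called layers of maxima. The procedure is known as non-dominated sorting, and it is the ranking step of evolutionary algorithms such as NSGA-II~\cite{DPAM02}.

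\subsection{Smoothed analysis with a fixed set of solutions}

In the $\phi$-semirandom model of Beier and V\"ocking~\cite{BV04}, an adversary specifies a set $\calS\subseteq\zo^n$ of solutions and one arbitrary objective. For each coefficient of $d$ further linear objectives, it specifies a density on $[-1,1]$ bounded by $\phi$. The coefficients are then drawn independently. The expected number of Pareto optima is polynomial in this model, although it is exponential in the worst case.

The order of play matters. The proofs of this fact leave a few coefficients undrawn, and they need the set of solutions to be independent of those coefficients. The traveler's rejections are not independent of them, and neither is the set that remains after one layer has been removed. So the known theorems do not apply directly even to the second layer. This suggests a question:

\begin{center}
\emph{How many Pareto optima can be exposed by deleting $m$ solutions\\ after the coefficients have been drawn?}
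\end{center}

\subsection{Previous work}

For $d=1$ the expected number of Pareto optima is $O(\phi n^2)$, by Beier, R\"oglin, and V\"ocking~\cite{BRV07}. R\"oglin and Teng~\cite{RT09} proved a polynomial bound for every constant $d$. Moitra and O'Donnell~\cite{MO12} reduced it to $O(n^{2d}\phi^{d(d+1)/2})$, and Brunsch and R\"oglin~\cite{BR15} obtained $O(n^{2d}\phi^d)$ for quasiconcave densities. Brunsch, Goyal, Rademacher, and R\"oglin~\cite{BGRR14} gave lower bounds of $\Omega(\phi n^2)$ for $d=1$ and $\Omega(n^{d-1.5}\phi^d)$ for $d\ge2$. See~\cite{Rog20} for a survey.

We have not found deletions or layers considered in this model. The best estimate we know how to extract from earlier work uses the sampling method of Clarkson and Shor~\cite{CS89}. Suppose $B$ bounds the expected number of Pareto optima of every fixed set of solutions. A solution exposed by $m$ deletions is dominated by at most $m$ others. If we keep each solution with probability $1/(m+1)$, such a solution is Pareto optimal in the sample with probability at least $1/(e(m+1))$. Hence at most $e(m+1)B$ solutions are exposed in expectation. This estimate allows each layer to be $n^{2d}$ times larger than all of its predecessors together.

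Much more is known about independent random points. Among $m$ uniform points in $[0,1]^{d+1}$, the longest chain has order $m^{1/(d+1)}$~\cite{BW88} and the largest antichain has order $m^{d/(d+1)}$~\cite{Bri92}. He, Nguyen, and Zeh~\cite{HNZ18} bound the expected sizes of the individual layers. In our setting there may be $2^n$ points and only $dn$ random numbers, so these arguments are not available.

\subsection{Our contribution}

We answer the question up to a subpolynomial factor, in all three parameters $n$, $\phi$ and $m$. With $N=(\phi n^2)^d$, the answer is $N+N^{1/(d+1)}m^{d/(d+1)}$. Thus the first $N$ deletions gain the adversary almost nothing: at $m=N$ sampling gives $N^2$ at best, and we get $N^{1+o(1)}$. Further deletions pay off with the exponent $d/(d+1)$ familiar from independent points. We deduce that the $k$'th layer has size at most about $k^dN$, so the layers grow polynomially in $k$.

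The upper bounds hold for every set $\calS$ and all bounded densities. Because of the subpolynomial factor, they do not improve on~\cite{BR15} combined with sampling when $m$ is very small and the densities are quasiconcave.

\section{Our results and approach}

\subsection{Problem definitions}

\paragraph{Notation.} Throughout, $d\ge1$ is fixed, $n\geq2$ and $\phi\ge1$. All constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $d$. Logarithms are to base $2$. As in~\cite{MO12}, superscripts index rows and subscripts index columns. Solutions are column vectors, and vectors are compared entry by entry.

\paragraph{Instances.} An instance consists of a set $\calS\subseteq\zo^n$, a fixed objective taking distinct values on $\calS$, and a random $d\times n$ matrix $V$ of \emph{values}. The entries of $V$ are independent, and each has a density supported on $[-1,1]$ and bounded by $\phi$. The other $d$ objectives of $x$ are the entries of $Vx$. All objectives are maximized.

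Number the solutions $1,2,\dots,|\calS|$ in decreasing order of the fixed objective, and call the number $\tau(x)$ given to $x$ its \emph{time}. Then $y$ \emph{dominates} $x$ if $\tau(y)<\tau(x)$ and $Vy\ge Vx$. For $R\subseteq\calS$, let $\PO(R)$ be the set of members of $R$ dominated by no member of $R$.

\paragraph{Deletions and layers.} For an integer $m\geq 0$, define
\[
Z_m=\max_{D\subseteq\calS,\ |D|\le m}\bigl|\PO(\calS\setminus D)\bigr|.
\]
The maximum is taken after $V$ is drawn. The layers are
\[
L_1=\PO(\calS),\qquad L_k=\PO\bigl(\calS\setminus(L_1\cup\dots\cup L_{k-1})\bigr).
\]
Equivalently, $x\in L_k$ if the longest chain with $x$ at its bottom has $k$ members.

\paragraph{Two elementary facts.} First, an affine subspace of dimension $j$ contains at most $2^j$ points of $\zo^n$, since its points are determined by some $j$ of their coordinates. Second, applying a nonsingular integer matrix to a random vector does not increase the supremum of its density, since the determinant is at least $1$ in absolute value.

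\subsection{Our results}

Put
\[
N=(\phi n^2)^d,\qquad \Lambda_m=2^{\sqrt{\log(\phi n(m+2))}} .
\]
Note that $\Lambda_m^{O(1)}$ grows more slowly than any positive power of $\phi n(m+2)$.

\begin{named}{Main Theorem}
For every instance and every $m\ge0$,
\[
\Ex[Z_m]\le\Lambda_m^{O(1)}\cdot\bigl(N+N^{1/(d+1)}m^{d/(d+1)}\bigr).
\]
\end{named}

The case $m=|\calS|$ bounds the largest antichain. For example, if $\phi$ is polynomial in $n$, then an adversary who chooses the \emph{entire} set of solutions after seeing $V$ gets at most $2^{dn/(d+1)+O(\sqrt n)}$ Pareto optima in expectation.

\begin{named}{Layer Theorem}
For every instance and every $k\ge1$,
\[
\Ex\Bigl[\max_{j\le k}|L_j|\Bigr]\le\Lambda_k^{O(1)}\cdot k^dN.
\]
In particular, $\Ex\bigl[|L_1\cup\dots\cup L_k|\bigr]\le\Lambda_k^{O(1)}\cdot k^{d+1}N$.
\end{named}

Apart from the factors $\Lambda^{O(1)}$, both theorems are tight, even on very simple instances. Call an instance \emph{plain} if $\calS=\zo^n$, the fixed objective is linear, and each value is uniform on an interval of length $1/\phi$.

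\begin{named}{Lower Bound Theorem}
There is a constant $c_0>0$ with the following properties.
\begin{enumerate}
\item[(a)] Suppose $\log(\phi n(m+2))\le c_0n$, and let $\widetilde N=N/\log^{3d}(\phi n(m+2))$. Then some plain instance has
$\Ex[Z_m]=\Omega\bigl(\widetilde N+\widetilde N^{1/(d+1)}m^{d/(d+1)}\bigr)$.
\item[(b)] Suppose $\log(\phi n(k+2))\le c_0n$. Then some plain instance has
$\Ex\bigl[|L_1\cup\dots\cup L_k|\bigr]\ge\Lambda_k^{-O(1)}\cdot k^{d+1}N$.
\end{enumerate}
\end{named}

\subsection{Our approach}

\paragraph{The obstacle.} Moitra and O'Donnell describe each Pareto optimum by a short ``testimony'', from which it can be reconstructed while some values remain undrawn. We cannot do this for the members of $\PO(\calS\setminus D)$. The set $D$ may depend on all the values, and there are too many choices of $D$ for a union bound. We therefore isolate a property of $V$ that does not mention $D$.

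\paragraph{Piling up.} Cut $\R^d$ into boxes of side $\delta$. Fix a box, an axis and an interval of time, and consider only solutions from that interval. We compare the solutions in the box with those lying directly above it along the axis. The property we need is roughly this:
\begin{center}
\fbox{\parbox{5in}{\emph{The number of solutions in the box is at most about $1$ plus $\phi n\delta$ times the number of solutions directly above it.}}}
\end{center}
If this fails, the box contains many linearly independent tuples of solutions. We give testimonies to these tuples. A testimony and part of $V$ narrow a tuple down to a short list of candidates, and the rest of $V$ makes each candidate unlikely to land in the box. The use of linear independence and a change of variables comes from the analysis of loser gaps by R\"oglin and Teng~\cite{RT09}; see also~\cite{BR15}. The new feature is the comparison with the number of solutions above the box, made for all relevant time intervals at once.

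\paragraph{Pushing down.} Let $F=\PO(\calS\setminus D)$. Every solution in the region above $F$ has been deleted. Push this region down by one box along each axis in turn. After $d$ pushes it contains $F$. By the boxed property, a push adds about one solution per box, plus a $\phi n\delta$ fraction of the solutions already in the region. So $|F|$ is at most about $(n/\delta)^d+\phi n\delta\,|D|$, and the best choice of $\delta$ gives the Main Theorem.

It is important to move along one axis at a time. A single deleted solution can dominate much of $F$, but in each push it is charged for only one box.

\section{Outline of the proof}\label{sec:outline}

In this section we reduce both upper bounds to two lemmas, which are proved in Sections~\ref{sec:ok} and~\ref{sec:peel}.

\subsection{Boxes, tubes and runs}

The construction depends on three integers $k\ge1$, $m\ge0$ and $r\ge1$. Set
\[
K=2^{3r+5},\qquad \theta=\frac1{4dkK},\qquad \delta=\frac{\theta}{\phi n}.
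\]
The \emph{box} of a solution $z$ is $\bx(z)=\lfloor Vz/\delta\rfloor\in\Z^d$. It lies in $G=\{c\in\Z^d:\|c\|_\infty\le\lceil n/\delta\rceil\}$, and
\begin{equation}\label{eq:G}
|G|\le(3n/\delta)^d=(12dkK)^dN.
\end{equation}
We also set
\[
Y=4dkK|G|,\qquad M=4(m+Y)+2K+1.
\]

For $i\in[d]$ and $c\in G$, the \emph{tube} of $(i,c)$ is the set of nonzero $z\in\calS$ with $\bx(z)^j=c^j$ for all $j\ne i$. A member $z$ of the tube is \emph{low} if $\bx(z)^i=c^i$ and \emph{high} if $\bx(z)^i>c^i$.

\begin{definition}\label{def:run}
The \emph{list} of $(i,c)$ consists of the first $M$ members of the tube, in order of time, that are low or high. If there are fewer than $M$, it consists of all of them. A \emph{run} is a set of consecutive entries of the list. A run of length $\ell$ is \emph{crowded} if at least $K(1+\theta\ell)$ of its entries are low.
\end{definition}

\subsection{The OK event}

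Let $\OK=\OK(k,m,r)$ be the event that none of the $d|G|$ lists has a crowded run. The next two lemmas hold for a sufficiently large constant $C$.

\begin{named}{OK Lemma}
If $r^2\ge C\log(\phi nk(m+2))$, then $\Pr[\neg\OK]\le2^{-r^2}$.
\end{named}

\begin{named}{Peeling Lemma}
If $\OK$ occurs, then every $D\subseteq\calS$ with $|D|\le m$ satisfies
\[
\bigl|\PO(\calS\setminus D)\bigr|\le\frac{|D|}k+2^{Cr}k^dN.
\]
\end{named}

To pass from tails to expectations we use the following observation. Suppose $X\geq0$ and $\Pr[X>2^{Cr}B]\le2^{-r^2}$ for all integers $r\ge r_0\geq1$. Then
\begin{equation}\label{eq:tail}
\Ex[X]\le2^{Cr_0}B+\sum_{r\ge r_0}2^{C(r+1)-r^2}B=2^{O(r_0)}B.
\end{equation}

\subsection{Proof of the Main Theorem}

Let $\kappa=(1+m/N)^{1/(d+1)}$ and $k=\lceil\kappa\rceil$. Then $k\le2\kappa$ and $k\le m+1$. We have $m/k\le\kappa^dN$ and $k^dN\le2^d\kappa^dN$.

The hypothesis of the OK Lemma holds for all $r\ge r_0$, where $r_0=O(\log\Lambda_m)$. For each such $r$ the two lemmas give
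\[
\Pr\bigl[Z_m>2^{Cr}\cdot2^{d+1}\kappa^dN\bigr]\le2^{-r^2}.
\]
By~\eqref{eq:tail}, $\Ex[Z_m]\le\Lambda_m^{O(1)}\kappa^dN$. Finally,
\[
\kappa^dN=N^{1/(d+1)}(N+m)^{d/(d+1)}\le N+N^{1/(d+1)}m^{d/(d+1)}. \tag*{\qed}
\]

\subsection{Proof of the Layer Theorem}

Given $k$ and $r$, let $W=2^{Cr}k^dN$ and $m=\lceil2kW\rceil$. Then $\log(\phi nk(m+2))=O(r+\log(\phi nk))$. So the hypothesis of the OK Lemma holds for all $r\ge r_0$, where $r_0=O(\log\Lambda_k)$.

Suppose $\OK(k,m,r)$ occurs, and write $p_j=|L_1\cup\dots\cup L_j|$, with $p_0=0$. If $p_{j-1}\le m$, we may apply the Peeling Lemma with $D=L_1\cup\dots\cup L_{j-1}$. It gives $|L_j|\le p_{j-1}/k+W$, that is,
\[
p_j+kW\le(1+1/k)(p_{j-1}+kW).
\]
By induction, $p_j\le(e-1)kW\le m$ for all $j\le k$. Hence $|L_j|\le3W$ for all $j\le k$. This holds with probability at least $1-2^{-r^2}$, and~\eqref{eq:tail} finishes the proof. \qed

\section{The OK Lemma}\label{sec:ok}

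The work is in the following statement about a single tube.

\begin{named}{Crowding Lemma}
For each $(i,c)$, the probability that its list has a crowded run is at most
\[
64(r+2)^2\phi^2n^2M^3\cdot2^{-2r^2}.
\]
\end{named}

This implies the OK Lemma by a union bound. Indeed, by~\eqref{eq:G} and the definition of $M$, the logarithm of $d|G|\cdot64(r+2)^2\phi^2n^2M^3$ is $O\bigl(r+\log(\phi nk(m+2))\bigr)$. Under the hypothesis of the OK Lemma, with $C$ large, this is at most $r^2$.

\begin{proof}[Proof of the Crowding Lemma]
Condition on all rows of $V$ other than $v=V^i$. This fixes the tube, which we call $T$, and does not change the distribution of $v$. With $b=(c^i+1)\delta$, a solution $z\in T$ is low if $b-\delta\le vz<b$ and high if $vz\ge b$.

Fix a length $\ell\le M$, and let $s=K(1+\theta\ell)$. A \emph{certificate} is a linearly independent tuple $(z_1,\dots,z_{r+2})$ such that $z_{r+1}$ and $z_{r+2}$ are the first and last entries of a run of length $\ell$, and $z_1,\dots,z_r$ are low entries of that run.

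\paragraph{A crowded run has many certificates.} The two ends of a crowded run are distinct nonzero $0/1$ vectors, so they are linearly independent. Choose $z_1,\dots,z_r$ one at a time from the low entries. Before each choice, the vectors already chosen span a space of dimension at most $r+1$. This space contains at most $2^{r+1}\le s/2$ solutions. So a crowded run of length $\ell$ yields at least $(s/2)^r$ certificates.

\paragraph{Testimonies.} For each certificate there is a set $I$ of $r+2$ coordinates on which the vectors $z_1,\dots,z_{r+2}$ form the columns of a nonsingular $0/1$ matrix $A$. We call $(I,A)$ a \emph{testimony} for the certificate. There are at most $n^{r+2}2^{(r+2)^2}$ possible testimonies.

Fix a testimony, and condition on the values $v_j$ with $j\notin I$. For $t\in[r+2]$, let $T_t$ be the set of $z\in T$ whose restriction to $I$ is the column $A_t$. Define
\[
w(z)=\sum_{j\notin I}v_jz^j,\qquad \xi=(\xi_1,\dots,\xi_{r+2})=v_IA .
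\]
The function $w$ is now fixed, and
\[
vz=w(z)+\xi_t\qquad\text{for all }z\in T_t .
\]
Since $A$ is a nonsingular integer matrix, $\xi$ has density at most $\phi^{r+2}$. Each of its entries lies in $[-(r+2),r+2]$.

\paragraph{Reconstruction.} The following procedure lists at most $M^2\ell^r$ \emph{candidate} tuples. It reads $\xi_{r+1}$ and $\xi_{r+2}$, but not $\xi_1,\dots,\xi_r$.

\begin{center}
\fbox{\parbox{5.6in}{
\begin{enumerate}\itemsep0pt
\item For $t=r+1,r+2$, choose $z_t$ among the $M$ earliest members $z$ of $T_t$ that satisfy $w(z)+\xi_t\ge b-\delta$.
\item For $t\le r$, let $T'_t=\{z\in T_t:\tau(z_{r+1})\le\tau(z)\le\tau(z_{r+2})\}$. Choose $z_t$ among the $\ell$ members of $T_t'$ with the largest $w$, breaking ties by time.
\end{enumerate}}}
\end{center}

Every certificate with testimony $(I,A)$ is a candidate. For Step~1, the ends of its run are among the first $M$ low or high members of $T$, and hence among the first $M$ such members of their own sets $T_t$. For Step~2, suppose $z\in T_t'$ has $w(z)\ge w(z_t)$. Then $vz\ge vz_t\ge b-\delta$, so $z$ belongs to the run. There are at most $\ell$ such $z$, counting $z_t$ itself.

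\paragraph{Counting.} A candidate can be a certificate only if $\xi_t\in[b-\delta-w(z_t),\,b-w(z_t))$ for every $t\le r$. Bound the joint density of $\xi$ by $\phi^{r+2}$. Integrate first over $\xi_1,\dots,\xi_r$, on which the set of candidates does not depend, and then over $\xi_{r+1},\xi_{r+2}$. The expected number of certificates with testimony $(I,A)$ is at most
\[
\phi^{r+2}\cdot(2r+4)^2\cdot M^2\ell^r\cdot\delta^r .
\]
Now sum over testimonies and apply Markov's inequality, recalling that $\phi n\delta=\theta$. The probability of a crowded run of length $\ell$ is at most
\[
(2r+4)^2(\phi nM)^2\,2^{(r+2)^2}\Bigl(\frac{2\theta\ell}{s}\Bigr)^r
\le(2r+4)^2(\phi nM)^2\,2^{(r+2)^2}\Bigl(\frac2K\Bigr)^r .
\]
As $K=2^{3r+5}$, we have $2^{(r+2)^2}(2/K)^r=2^{4-2r^2}$. Summing over $\ell\le M$ gives the lemma.
\end{proof}

\section{The Peeling Lemma}\label{sec:peel}

This section is deterministic. We fix an outcome of $V$ for which $\OK$ occurs, and must show that
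\[
|\PO(\calS\setminus D)|\le |D|/k+2^{Cr}k^dN\qquad\text{whenever }|D|\le m.
\]
Let $\lambda=2K\theta=1/(2dk)$. Note that $\lambda Y=2K|G|$. We first put $\OK$ into a more convenient form.

\begin{claim}\label{claim:interval}
Let $J=(t,t']$ be an interval of times. Suppose the tube of $(i,c)$ has at most $2(m+Y)$ high solutions with time at most $t'$. Then
\[
\#\{\text{low solutions with time in }J\}\le2K+\lambda\cdot\#\{\text{high solutions with time in }J\}.
\]
\end{claim}

\begin{proof}
A run with $a$ low and $h$ high entries is not crowded, so $a<K(1+\theta(a+h))$. Since $K\theta\le1/2$, this gives
\begin{equation}\label{eq:run}
a\le2K+\lambda h.
\end{equation}
Suppose there were $M$ or more low or high solutions with time at most $t'$. Then the whole list would be a run with $a+h=M$ and $h\le2(m+Y)$. By~\eqref{eq:run} we would have $M\le2K+4(m+Y)$, which is false. So the low and high solutions with time in $J$ all appear in the list. If there are any, they form a run, and~\eqref{eq:run} applies to it.
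\end{proof}

\paragraph{The regions.} Fix $D$ with $|D|\le m$, and let $F=\PO(\calS\setminus D)\setminus\{0\}$. For $c\in\Z^d$, define
\[
f(c)=\max\{\tau(x):x\in F,\ \bx(x)\le c\},
\]
with $\max\emptyset=0$. This function is nondecreasing in each coordinate. Let $e_1,\dots,e_d$ be the unit vectors, and let $u_i=e_{i+1}+\dots+e_d$ for $0\le i\le d$, so that $u_d=0$. Define
\[
R_i=\{z\in\calS\setminus\{0\}:\tau(z)\le f(\bx(z)-u_i)\}.
\]
Then $R_0\subseteq R_1\subseteq\dots\subseteq R_d$, and $F\subseteq R_d$.

We also have $R_0\subseteq D$. Indeed, if $z\in R_0$, then some $x\in F$ has $\tau(z)\le\tau(x)$ and $\bx(x)\le\bx(z)-u_0$. The second inequality makes $Vz$ strictly larger than $Vx$ in every coordinate. So $z\ne x$ and $z$ dominates $x$, and $z$ must have been deleted. Since $F$ is disjoint from $D$, we conclude that
\begin{equation}\label{eq:sandwich}
|F|\le|R_d|-|R_0|\qquad\text{and}\qquad|R_0|\le|D|.
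\end{equation}

\begin{claim}\label{claim:push}
If $|R_{i-1}|\le2(m+Y)$, then $|R_i|+Y\le(1+\lambda)(|R_{i-1}|+Y)$.
\end{claim}

\begin{proof}
For $c\in G$, define the possibly empty interval
\[
J_c=\bigl(f(c-u_{i-1}),\ f(c+e_i-u_{i-1})\bigr].
\]
Its right endpoint is $f(c-u_i)$. So the members of $R_i\setminus R_{i-1}$ in box $c$ are exactly the low solutions of $(i,c)$ with time in $J_c$.

Let $z$ be a high solution of $(i,c)$ whose time is at most the right endpoint of $J_c$. Then $\bx(z)\ge c+e_i$, and hence
\[
\tau(z)\le f(c+e_i-u_{i-1})\le f(\bx(z)-u_{i-1}).
\]
That is, $z\in R_{i-1}$. This has two consequences. The hypothesis of Claim~\ref{claim:interval} holds for $J_c$. Also, the set $H_c$ of high solutions of $(i,c)$ with time in $J_c$ is contained in $R_{i-1}$.

The sets $H_c$ are pairwise disjoint. If $c$ and $c'$ differ in a coordinate other than $i$, their tubes are disjoint. If they differ only in coordinate $i$, then $J_c$ and $J_{c'}$ are disjoint, because $f$ is nondecreasing. Summing Claim~\ref{claim:interval} over $c$ now gives
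\[
|R_i|-|R_{i-1}|\le\sum_{c\in G}\bigl(2K+\lambda|H_c|\bigr)\le\lambda Y+\lambda|R_{i-1}|. \qedhere
\]
\end{proof}

We can now finish the proof. We have $(1+\lambda)^d\le e^{1/(2k)}\le1+1/k\le2$. So induction on $i$ gives
\[
|R_i|+Y\le(1+\lambda)^i(|R_0|+Y)\le2(m+Y),
\]
where the last bound justifies each successive use of Claim~\ref{claim:push}. Taking $i=d$ and using~\eqref{eq:sandwich} and~\eqref{eq:G},
\[
|F|\le\frac{|R_0|+Y}{k}\le\frac{|D|}k+4dK|G|\le\frac{|D|}k+4d(12d)^dK^{d+1}k^dN .
\]
The zero vector adds at most one more Pareto optimum. Since $K=2^{3r+5}$, the Peeling Lemma follows. \qed

\section{The Lower Bound Theorem}

This section is independent of Sections~\ref{sec:outline}--\ref{sec:peel} and reuses some of their letters.

Goyal and Rademacher (see~\cite{BGRR14}) obtain Pareto optima from the vertices of a random zonotope. We start from the same picture, but use a whole cap of solutions near each of many vertices. As in the core arguments for random knapsacks~\cite{GM84}, these solutions come from flipping the variables that are closest to breaking even.

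\subsection{The instance}

Let all $a^i_j$ and $U^i_j$ be uniform on $[-\frac12,\frac12]$, and let each $\eta_j$ have density $\frac12e^{-|\eta|}$, all independently. Take $\calS=\zo^n$ and
\[
V^i_j=a^i_j+U^i_j/\phi,\qquad w_j=\eta_j/\phi-\sum_{i=1}^d a^i_j ,
\]
and let the last objective be $wx$. For almost every $(a,\eta)$ this is a plain instance. By averaging, it suffices to prove the lower bounds with the expectation taken over $(a,\eta)$ as well.

For a \emph{direction} $u\in[0,1]^d$, define the row vector
\[
g(u)=\phi w+\sum_{i=1}^d(\phi+u^i)V^i ,
\]
and call $g(u)x$ the \emph{score} of $x$. For each fixed $u$, the scores are almost surely distinct. All the weights in $g(u)$ are at least $\phi$. Thus
\begin{equation}\label{eq:dom}
y\text{ dominates }x\quad\Longrightarrow\quad g(u)y>g(u)x\ \text{ and }\ \|V(y-x)\|_\infty\le g(u)(y-x)/\phi .
\end{equation}
Substituting the definitions gives
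\[
g_j(u)=\eta_j+\zeta_j(u),\qquad\text{where }\ \zeta_j(u)=\sum_{i}\bigl(U^i_j+u^iV^i_j\bigr)\in[-2d,2d].
\]

\begin{named}{Cluster Lemma}
Let $\beta=e^{4d}$, let $\epsilon>0$, and condition on $g(u)$. For any affinely independent $z_0,\dots,z_r\in\zo^n$, the probability that $\|V(z_l-z_0)\|_\infty\le\epsilon$ for all $l$ is at most $(\beta(2\epsilon)^d)^r$.
\end{named}

\begin{proof}
The columns $V_j$ remain independent under the conditioning. Before it, each has density at most $1$ on $\R^d$, because $a_j$ does. The conditioning reweights $(a_j,U_j)$ in proportion to $e^{-|g_j(u)-\zeta_j(u)|}$, which varies by a factor of at most $e^{4d}$. So each column now has density at most $\beta$.

Choose $r$ coordinates $I$ on which the vectors $z_l-z_0$, $l\ge1$, form a nonsingular integer matrix $A$. Fix the columns outside $I$. The event confines $V_IA$ to a set of volume $(2\epsilon)^{dr}$, and $V_IA$ has density at most $\beta^r$.
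\end{proof}

\subsection{Caps}

Given an integer $M$, the \emph{cap} $\Pi_u$ is the set of the $M$ solutions with the highest scores in direction $u$. By~\eqref{eq:dom}, a cap contains every solution that dominates one of its members.

\begin{named}{Cap Lemma}
There is a constant $C_1\geq2$ such that the following holds for integers $s$ and $M$ with $\log n\le s\le n/C_1$ and $1\le M\le2^s$. There is a fixed set $\calU$ of $P\ge(n/(C_1s))^d$ directions, not depending on $M$, such that with probability at least $9/10$:
\begin{enumerate}\itemsep0pt
\item[(i)] the scores in each cap $\Pi_u$, $u\in\calU$, lie in an interval of length $h=C_1s^2/n$;
\item[(ii)] these caps are pairwise disjoint.
\end{enumerate}
\end{named}

\begin{proof}
Let $\sigma=C_1s/n\le1$ and $\calU=[0,1]^d\cap(\sigma\Z)^d$. Then $\sigma^{-d}\le P\le n^d$. Let $x_u$ be the solution with the highest score, so that $x_u^j=1$ exactly when $g_j(u)>0$.

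The density of $g_j(u)$ is at least $\frac12e^{-2d-1}$ on $[-1,1]$. Hence $\Pr[|g_j(u)|\le\sigma]\ge e^{-2d-1}\sigma$.

For distinct $u,u'\in\calU$, the bits $x_u^j$ and $x_{u'}^j$ differ when $\eta_j$ lies between $-\zeta_j(u)$ and $-\zeta_j(u')$. This has probability at least
\[
\tfrac12e^{-2d}\,\Ex\Bigl|\sum_i(u-u')^iV^i_j\Bigr|\ \ge\ \tfrac12e^{-2d}\,\|u-u'\|_\infty\Ex|a^1_j|\ \ge\ \tfrac18e^{-2d}\sigma .
\]
The first inequality is Jensen's, using that the $a^i_j$ and $U^i_j$ are independent with mean zero.

So the counts $\#\{j:|g_j(u)|\le\sigma\}$ and the Hamming distances between distinct pairs $x_u,x_{u'}$ are all binomial, with mean at least $\mu=e^{-2d}C_1s/8$. There are at most $n^{2d}$ of them, and by a Chernoff bound each exceeds $\mu/2$ except with probability $e^{-\mu/8}$. As $s\ge\log n$, for large $C_1$ they all exceed $2s$ with probability at least $9/10$. Assume this happens.

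Pick $s$ coordinates with $|g_j(u)|\le\sigma$. Flipping subsets of them in $x_u$ gives $2^s\geq M$ solutions whose scores are within $s\sigma=h$ of the highest. This proves (i).

Suppose $x\in\Pi_u$ differs from $x_u$ in $\rho$ coordinates. Flipping subsets of these in $x_u$ gives $2^\rho$ solutions that score at least as high as $x$. So $2^\rho\le M$, and $\rho\le s$. The centers $x_u$ are more than $2s$ apart, which proves (ii).
\end{proof}

Let $\calE$ be the event that (i) and (ii) hold. Let $\calE_u\supseteq\calE$ be the event that (i) holds for the single direction $u$. Both $\calE_u$ and $\Pi_u$ are determined by $g(u)$. Put
\[
t=h/\phi,\qquad\gamma=2^{-d-2}/\beta ,
\]
and note that
\begin{equation}\label{eq:Pt}
t\ge\frac1{\phi n},\qquad Pt^{-d}\ge\frac{N}{(C_1^2s^3)^d}.
\end{equation}

\subsection{Deletions}

We prove part (a). Take $s=\lceil(d+1)\log(\phi n(m+2))\rceil$, which is at most $n/C_1$ if $c_0$ is small. For integers $H\ge1$, let $q(H)=\lceil\gamma(H/t)^d\rceil$. Choose the largest $H$ with
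\[
P\,q(H)\,(H-1)\le m,
\]
and set $q=q(H)$ and $M=qH$. If $H\ge2$ then $M\le2m$, and if $H=1$ then $M\le2(\phi n)^d$. In both cases $M\le2^s$.

On $\calE_u$, split the interval of scores of $\Pi_u$ into $H$ equal parts. Some part contains at least $q$ members of the cap. Let $Q_u$ consist of $q$ of them, chosen as a function of $g(u)$. If $y\in Q_u$ dominates $x\in Q_u$, then $\|V(y-x)\|_\infty\le t/H$ by~\eqref{eq:dom}. By the Cluster Lemma with $r=1$, the conditional expected number of such pairs is at most
\[
q(q-1)\,\beta(2t/H)^d\le q/4 .
\]
Therefore $\Ex\bigl[|\PO(Q_u)|\cdot\mathbf 1_{\calE}\bigr]\ge\frac9{10}q-\frac14q\ge q/2$.

On $\calE$, delete $D=\bigcup_{u\in\calU}(\Pi_u\setminus Q_u)$, which has size $Pq(H-1)\le m$. The caps are disjoint, so no member of any $Q_u$ is deleted. Any solution dominating a member of $Q_u$ lies in $\Pi_u$, so it is either deleted or in $Q_u$. Thus the disjoint sets $\PO(Q_u)$ are all contained in $\PO(\calS\setminus D)$, and
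\[
\Ex[Z_m]\ge Pq/2 .
\]

It remains to bound $Pq$ from below. First, $Pq\ge\gamma Pt^{-d}$. Second, the maximality of $H$ gives $m<P\,q(H+1)\,H\le2^dPqH$, while $H\le t(q/\gamma)^{1/d}$. Hence $m=O(Ptq^{(d+1)/d})$, which rearranges to
\[
Pq=\Omega\bigl((Pt^{-d})^{1/(d+1)}m^{d/(d+1)}\bigr).
\]
By~\eqref{eq:Pt} we have $Pt^{-d}=\Omega(\widetilde N)$, and part (a) follows. \qed

\subsection{Layers}

We prove part (b). Take $s=\lceil(d+1)\log(\phi n(k+2))\rceil$ and $r=\lceil\sqrt{s+3}\,\rceil$, so that $2^r=\Lambda_k^{O(1)}$. If $k<2^{r+1}$, then $k^{d+1}\le\Lambda_k^{O(1)}$, and the claim follows from part (a) with $m=0$, since $Z_0=|L_1|$. Otherwise let
\[
H=\lfloor k/2^{r+1}\rfloor,\qquad q=\lceil\gamma2^{-r}(H/t)^d\rceil,\qquad M=qH .
\]
Then $M\le2k^{d+1}(\phi n)^d\le2^s$.

Condition on an outcome of $g(u)$ for which $\calE_u$ holds, and sort $\Pi_u$ by score. Cut the sorted list after every $q$'th entry, and also at the $H-1$ levels that split the interval of scores into equal parts. This leaves fewer than $2H$ groups. Each has at most $q$ members, with scores within $h/H$ of one another.

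Suppose $\Pi_u$ contains a chain with more than $k$ members. Then more than $2^r$ of them lie in one group, and so some $r+1$ of these, $z_0,\dots,z_r$, are affinely independent. They are pairwise comparable, so~\eqref{eq:dom} gives $\|V(z_l-z_0)\|_\infty\le t/H$ for all $l$. There are at most $M(q-1)^r$ tuples of $r+1$ distinct solutions from a common group. By the Cluster Lemma, the conditional probability of such a chain is at most
\[
M\bigl((q-1)\,\beta(2t/H)^d\bigr)^r\le2^s\cdot2^{-r^2}\le1/8 .
\]

So for each $u\in\calU$, with probability at least $\frac9{10}-\frac18>\frac12$, the event $\calE$ occurs and $\Pi_u$ has no chain with more than $k$ members. A chain whose bottom is in $\Pi_u$ lies entirely in $\Pi_u$, so in this case $\Pi_u\subseteq L_1\cup\dots\cup L_k$. Since the caps are disjoint on $\calE$,
\[
\Ex\bigl[|L_1\cup\dots\cup L_k|\bigr]\ge PM/2\ge\gamma2^{-r-1}H^{d+1}Pt^{-d}\ge\Lambda_k^{-O(1)}k^{d+1}N .
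\]
The last step uses $H\ge k/2^{r+2}$ and~\eqref{eq:Pt}. \qed

\section{Conclusion}

The main question left open is whether the factor $\Lambda^{O(1)}$ can be removed from the upper bounds. We do not know, for instance, whether the second layer always has expected size $O(N)$. The factor arises because we rule out every crowded run, although the Peeling Lemma would tolerate a few. The difficulty is that the adversary chooses which runs to use.

Our lower bound for layers concerns the first $k$ of them together, and it would be good to have one for each individual layer. It would also be interesting to know whether the Peeling Lemma has an analogue for zero-preserving perturbations~\cite{BR15}, where two solutions can tie in a random objective.

\end{document}
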